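# MINIMUM COST FREE MULTIFLOWS WITH VERTEX CAPACITIES: ALMOST LINEAR TIME FOR POLYNOMIALLY BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the following problem: (∗) given an undirected graph of size $m$, a set of terminals, and nonnegative integer capacities and costs on the edges *and on the vertices*, find a cheapest multiflow of maximum value, where any two distinct terminals may be connected.

Goldberg and Karzanov solved the edge-capacitated case by combinatorial scaling algorithms, and Hirai and Ikeda gave a scaling algorithm for vertex capacities. The latter solves at least $m$ submodular flow problems according to its stated bound.

We show that, when the capacities and costs are bounded by a polynomial in $m$, the edge loads of a half-integral optimal solution to (∗) can be found deterministically in $m^{1+o(1)}$ time, for any number of terminals. The paths can then be listed in time proportional to $m$ plus their total length.

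The algorithm is an interior point method that uses a known data structure for minimum ratio cycles. Each vertex lets through the flow of only a few terminals. We prove an approximate optimality criterion for such flows, and show that the lists of admitted terminals remain short on average.

## 1. Introduction

Graphs are finite, undirected and loopless. A *network* $N=(G,T,c,a)$ consists of a graph $G=(VG,EG)$, a set $T\subseteq VG$ of *terminals*, and functions $c,a:VG\cup EG\to\mathbb Z_+$ of *capacities* and *costs*. Put $n:=|VG|$ and $m:=|VG|+|EG|$.

A *$T$-path* is a simple path whose ends are distinct terminals. Let $f$ be a nonnegative function on the $T$-paths. Its *load* $\zeta^f(q)$ on a vertex or edge $q$ is the total weight of the paths containing $q$. We call $f$ a *multiflow* if $\zeta^f\le c$. Its *value* is $v_f:=\sum_P f(P)$, and its *cost* is $a_f:=\sum_q a(q)\zeta^f(q)$. Our problem is:

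(1.1) *among the multiflows of maximum value, find one of minimum cost.*

The *edge-capacitated case* arises when the vertices have zero costs and large capacities. For this case Karzanov proved that a half-integral optimum exists [Ka1], and that it can be found in strongly polynomial time using general linear programming [Ka2]. Goldberg and Karzanov [GK] gave combinatorial polynomial algorithms, by capacity scaling and by cost scaling. Hirai [Hi1] obtained the bound $O(n\log(nU)\,\mathrm{MF}(n|T|,m|T|))$, where $U$ is the largest number in the input and MF is the time of a maximum flow computation.

For vertex capacities, Babenko and Karzanov [BK] proved half-integrality and gave a strongly polynomial algorithm based on the ellipsoid method. Hirai and Ikeda [HI] gave a combinatorial algorithm with running time $O(m\log(nU)\,\mathrm{SF})$, where SF is the time of a submodular flow computation on $O(n|T|)$ nodes.

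The bounds of [Hi1] and [HI] remain at least of order $nm$ even with linear-time subroutines. By contrast, for $|T|=2$ and polynomially bounded data, the problem is solvable in $m^{1+o(1)}$ time [C+1], also deterministically [B+], and in near-linear expected time [Wi]. We obtain the deterministic bound for every $T$.

**Theorem 1.** *Let all capacities and costs be at most $m^{O(1)}$. There is a deterministic algorithm that finds, in $m^{1+o(1)}$ time, the load function $\zeta^f$ of a half-integral optimal solution $f$ to (1.1). Such an $f$ can then be listed as $O(m)$ weighted paths, in time proportional to $m$ plus their total length.*

The bound does not depend on $|T|$. We make no claim about larger numbers, and the algorithm is not strongly polynomial.

As in [Ka1, GK, BK], we pass to a parametric problem. Let $V:=VG-T$ be the set of *inner* vertices. Call a network *standard* if:

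- $G$ is simple and has no isolated vertices;
- each terminal has exactly one neighbour, and this neighbour is inner;
- only inner vertices have capacities, only edges have costs, and all costs are positive.

The parametric problem is:

(1.2) *given $p$, find a multiflow $f$ maximizing $pv_f-a_f$.*

**Theorem 2.** *Let $N$ be standard, let $p\ge\max a$ be an even integer, and let $p$ and all capacities be at most $m^{O(1)}$. The load function of a half-integral optimal solution to (1.2), and a half-integral optimal solution to its dual, can be found deterministically in $m^{1+o(1)}$ time.*

We use two algorithmic results as black boxes. The first is the deterministic $m^{1+o(1)}$ algorithm for minimum cost flows with polynomially bounded data [B+]. It also yields optimal potentials, and shortest paths when lengths may be negative. The second is the data structure of [C+2], stated as Theorem 5.2 below.

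The scheme of decreasing a barrier function along minimum ratio cycles, with lazily updated lengths, is due to [C+1]. Arcs were inserted during such a process in [BLS, C+2]. That scheme concerns a single commodity. Our contribution is a formulation of (1.2) in which cycles of one digraph suffice to approach the optimum (Lemma 4.1), together with a way of growing this digraph that keeps its size almost linear (Statement 5.5).

Section 2 recalls duality and derives Theorem 1 from Theorem 2. Section 3 introduces the formulation, and Section 4 proves the optimality criterion. In Section 5 we compute a nearly optimal solution, and in Section 6 we round it. Throughout, $m$ is assumed sufficiently large.

## 2. Duality, geodesics, and regular functions

First we make a given network standard. Attach a new pendant terminal to each old terminal, which becomes inner. Subdivide each old edge by a vertex that inherits its capacity and cost, and delete isolated vertices. Give each edge the sum of the costs of its ends, new terminals having cost zero, and drop the vertex costs. This doubles the cost of every path.

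Now replace $a$ by $a':=(4c(V)+1)a+1$, and put $p:=(4c(V)+2)\max a'$. The edge loads of a multiflow sum to at most $2c(V)$. Hence a half-integral optimum of (1.2) for $a'$ and $p$ has maximum value among the half-integral multiflows and, subject to this, minimum $a$-cost. Since (1.1) has a half-integral optimum [BK], this multiflow solves (1.1). So Theorem 1 follows from Theorem 2 and Statement 2.1 below.

From now on $N$ and $p$ are as in Theorem 2. For $\gamma:V\to\mathbb R_+$, the *length* of a walk $P$ is $l(P):=a(P)+\gamma(P)$, where edges and inner vertices are counted with multiplicity. The dual of (1.2) is:

(2.1) *minimize $c\gamma$ subject to $\gamma\ge0$ and $l(P)\ge p$ for all $T$-paths $P$.*

Replacing $\gamma$ by $\min\{\gamma,p\}$ preserves feasibility. The common optimal value, denoted by opt, is a half-integer [BK].

An *$\eta$-multiflow* is defined as a multiflow, but with the capacities $c+\eta$. For any $f$ and $\gamma$,

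$$c\gamma-(pv_f-a_f)=\sum_P f(P)(l(P)-p)+\sum_{v\in V}\gamma(v)(c(v)-\zeta^f(v)).\tag{2.2}$$

In particular, the objective value of an $\eta$-multiflow is at most $\mathrm{opt}+np\eta$.

We often use the following *antipodal pairing*. Given nonnegative amounts with sum $S$, lay them out as consecutive intervals on a circle of length $S$, and pair opposite points. An amount $A\le S/2$ is never paired with itself. If $A>S/2$, only a part $2A-S$ of it is paired with itself. The number of pairs of intervals that occur is linear in the number of amounts.

Let $\gamma$ be optimal for (2.1). A $T$-path of length $p$ is a *geodesic*. We recall the structure of geodesics from [Ka2], [GK, Section 2] and [BK, Lemma 2.2].

Give each edge $uv$ the positive length $a(uv)+(\gamma(u)+\gamma(v))/2$, where $\gamma=0$ on $T$. Let $\pi(v)$ be the distance from $v$ to $T$. The *zone* of a terminal consists of the vertices at distance less than $p/2$ from it. A vertex with $\pi(v)=p/2$ is *central*. The graph $\Gamma$ consists of the edges $uv$ of the following two kinds:

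- $u$ is in a zone, $v$ is in the same zone or is central, and the length of $uv$ is $|\pi(u)-\pi(v)|$;
- $u$ and $v$ are in different zones, and the length of $uv$ is $p-\pi(u)-\pi(v)$.

The edges of $\Gamma$ at an inner vertex $v$ are divided into *classes*. If $v$ is in a zone, the edges leading to vertices of that zone with smaller $\pi$ form one class, and the remaining edges form another. If $v$ is central, the edges are classified by the zone of their other end.

Every geodesic lies in $\Gamma$ and changes class at each inner vertex. Conversely, a walk in $\Gamma$ that changes class at each inner vertex ascends in one zone and then descends in another, where either part may be absent. Thus it is a simple path, and it is a geodesic if both its ends are terminals.

For $h:E\Gamma\to\mathbb R_+$, let $h(v,j)$ be the sum of $h$ over the $j$th class at $v$, and let $h(v):=\sum_jh(v,j)$. Adapting the term of [GK], we call $h$ *regular* if, for all $v\in V$ and all $j$,

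$$2h(v,j)\le h(v)\le 2c(v),\qquad\text{and}\qquad h(v)=2c(v)\ \text{ if }\gamma(v)>0.\tag{2.3}$$

**Statement 2.1** (cf. [GK, Statement 2.3]). *Let $h$ be regular and half-integral, and let all $h(v)$, $v\in V$, be integers. Then $h$ is the edge load function of a half-integral optimal solution to (1.2). This solution can be listed as $O(m)$ paths, in time proportional to $m$ plus their total length.*

*Proof.* At each inner vertex apply the antipodal pairing to the incident edges, ordered by classes. We get $O(m)$ pairs with half-integral amounts, each joining edges of different classes. Start from a terminal and follow pairs of positive amount. This traces a geodesic. Give it the least amount met, subtract, and repeat. Each round exhausts a pair. The resulting multiflow is optimal by (2.2) and (2.3). •

## 3. States and moves

We view a path as two halves that meet at an inner vertex. Each half is directed away from its terminal and carries that terminal as a *label*.

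Every $u\in V$ has a *list* $L(u)\subseteq T$ of labels allowed to pass through it. For $s\in T$ put $L(s):=\{s\}$. For each $s\in L(u)$, the inner vertex $u$ has an *entry port* $s$ and an *exit port* $s'$. It has one more entry port $*$, the *pool*, which receives all the other labels. We write $[s]$ for the entry port of label $s$ at the vertex in question. So $[s]=s$ if $s\in L(u)$, and $[s]=*$ otherwise.

There are two kinds of *variables*.

(i) A *link* $(v,u,s)$ exists for each edge $vu$ with $u\in V$ and each $s\in L(v)$. It goes from port $s'$ of $v$, or from $v$ itself if $v\in T$, to port $[s]$ of $u$.

(ii) The *modes* of $u\in V$ are the ways of using a unit of its capacity. They are:

- the *idle* mode;
- a *pass* from port $s$ to port $s'$, for each $s\in L(u)$;
- a *meeting* $\{j,j'\}$ for each two distinct entry ports $j,j'$, and also the meeting $\{*,*\}$.

Let $e_j$ be the unit vector of port $j$. The *boundary* $\partial_i$ of a variable $i$ is defined as follows. For a link or pass it is $e_{\rm head}-e_{\rm tail}$, where a terminal contributes nothing. For a meeting $\{j,j'\}$ it is $-e_j-e_{j'}$. For the idle mode it is $0$. We extend $\partial$ linearly.

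A *state* consists of the lists and of positive values $x_i$ of the variables. Its *defect* $\beta$ is the sum of the absolute errors in the equations

$$\partial x=0,\qquad \sum(x_i: i\text{ a mode of }u)=c(u)\quad(u\in V).\tag{3.1}$$

The cost $b_i$ of a link $i=(v,u,s)$ is $a(vu)$ if $v\in V$, and $a(vu)-p/2$ if $v\in T$. Modes have zero cost. Thus $-bx$ plays the role of $pv_f-a_f$. Let $h^x(e)$ be the total value of the links on an edge $e$.

Fix $u\in V$. Let $y$ be the total value of the meetings at $u$. Let $H_j$ be the total value of those containing port $j$, with $\{*,*\}$ counted twice. For $s\notin L(u)$, let $I_s(u)$ be the total value of the links with label $s$ entering $u$. Using a small constant $\delta'>0$ to be fixed later, put

$$Y(u):=\delta'+\sum_{s\notin L(u)}I_s(u)+\sum_{s\in L(u)}H_s.\tag{3.2}$$

So $Y(u)$ differs from $2y+\delta'$ by the error at the pool. The state is *safe* if $I_s(u)\le Y(u)/2$ for all $u$ and all $s\notin L(u)$.

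Regard the links and passes as arcs, and let $H_j$ flow from each entry port $j$ to a common sink. Decompose this flow into paths and circuits. A path from a terminal to the sink is a *half-route*. Its label does not change along it, and it visits no vertex twice. The other paths have total weight at most $\beta$.

Join the paths reaching the sink in pairs, as the meetings prescribe. Two half-routes together with their meeting form a *route*. We obtain:

(3.3) *$x$ is a nonnegative combination of incidence vectors of routes, circuits and idle modes, plus a nonnegative remainder of $\ell_1$-norm $O(n\beta)$.*

A route using $\{*,*\}$ may have equal ends. Safety allows us to correct this.

**Statement 3.1.** *Let $x$ be safe, and put $\beta':=\beta+n\delta'$. There is a $\beta$-multiflow $f$ with $\zeta^f\le h^x$ on $EG$ and*

$$pv_f-a_f\ \ge\ -bx+\sum_{e\in EG}a(e)\,(h^x(e)-\zeta^f(e))-O(p\beta').$$

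*In particular, $bx+\mathrm{opt}\ge-O(np\beta')$.*

*Proof.* Consider the half-routes ending at $u$. Their total weight is at least $2y-\beta_u$. Those with any one label have weight at most $\max\{y,Y(u)/2\}\le y+\delta'+\beta_u$. Here the numbers $\beta_u\ge0$ can be chosen with sum $O(\beta)$.

Pair these half-routes antipodally, grouped by labels, and discard the pairs with equal labels. Over all vertices, the weight lost is $O(\beta')$. Each remaining pair is a walk between distinct terminals. Shorten it to a $T$-path. This gives $f$, and the last assertion follows from (2.2). •

Next we define a digraph $D$ of *moves*. Each arc $e$ carries a vector $d_e$, indexed by the variables, with at most four nonzero entries, all $\pm1$. The digraph has two disjoint parts.

*Exchanges.* Two distinct modes of a vertex are *adjacent* if one of them is idle or they have an entry port in common. An *exchange* is the unit vector of a link, or the difference of the unit vectors of two adjacent modes.

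The nodes of the first part are the vectors $0$ and $\pm e_j$. For every exchange $d$ we can write $\partial d=\xi'-\xi$ with nodes $\xi,\xi'$. We create two arcs, $(\xi,\xi')$ and $(-\xi',-\xi)$, both carrying $d$. This is the usual double cover of a bidirected graph.

*Slides.* Let $uv$ be an edge with inner ends, and let $t\in L(u)$ and $s\in L(v)$ be distinct. We create an arc from a node $(u,s,t)$ to a node $(v,s,t)$. Its vector is

- $+1$ on the pass of $t$ at $u$ and on the link $(u,v,t)$;
- $-1$ on the pass of $s$ at $v$ and on the link $(v,u,s)$.

Each node $(u,s,t)$ that occurs is also joined by an arc to a root $o$. This arc carries the unit vector of the meeting $\{[s],[t]\}$ at $u$. A cycle through $o$ moves the meeting point of a route without changing its walk.

**Statement 3.2.** *If $\Delta$ is a circulation in $D$, with values of either sign, then adding $\sum_e\Delta_ed_e$ to $x$ does not change the left-hand sides of (3.1).*

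*Proof.* An exchange preserves the sum of the modes at each vertex, and its boundary is the head minus the tail of its arc. So the assertion holds for the first part.

For the second part, let $M$ be the matrix of (3.1). Assign to $(u,s,t)$ the column of $M$ for the meeting $\{[s],[t]\}$ at $u$, and assign zero to $o$. For every arc $e$ of this part, $Md_e$ is the vector of its tail minus that of its head. •

Put $k_v:=|L(v)|+1$. The variables *at* $u$ are its modes and the links entering or leaving it. There are $O(k_u^3)$ adjacent pairs of modes at $u$, and $O(k_uk_v)$ slides on an edge $uv$. Hence, for an absolute integer constant $C_0$:

(3.4) *at most $n_u:=C_0\sum_{uv\in EG}(k_u^3+k_v^3)$ arcs of $D$ involve a variable at $u$.*

## 4. An approximate optimality criterion

Suppose we are given $\mu>0$ and a positive *price* $\rho_i$ for every variable. Define the *gradient* and the *length* of an arc of $D$ by

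$$g_e:=(b-\rho)\,d_e/\mu,\qquad \ell_e:=\rho\,|d_e|/\mu.\tag{4.1}$$

Absolute values of vectors are taken entrywise.

**Lemma 4.1.** *Suppose that $|g\Delta|\le\frac13\ell|\Delta|$ for every circulation $\Delta$ in $D$. Then (2.1) has a feasible solution $\gamma$ with*

$$c\gamma+bx\le O(\rho x+np\beta).$$

*It can be found by one shortest path computation in $D$ and additional work linear in the size of $D$.*

We first construct $\gamma$. The lemma will then follow from Statements 4.2–4.5.

By the hypothesis, there is no negative cycle when each arc costs $\ell_e/3+g_e$ forwards and $\ell_e/3-g_e$ backwards. So there is a function $\Pi$ on the nodes with $|g_e+\Pi(\text{head})-\Pi(\text{tail})|\le\ell_e/3$ for all arcs.

Give port $j$ the *potential* $X(j):=\mu(\Pi(e_j)-\Pi(-e_j))/2$. We write $X_u(j)$ to indicate the vertex, and put $X_s(s'):=p/2$ for $s\in T$. The *gain* of a variable is $z_i:=-b_i-X\partial_i$. Explicitly, it is

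- $X_v(s')-a(vu)-X_u([s])$ for a link $(v,u,s)$;
- $X(s)-X(s')$ for a pass;
- $X(j)+X(j')$ for a meeting;
- $0$ for the idle mode.

Averaging over the two arcs of an exchange $d$, we get $|(z+\rho)d|\le\rho|d|/3$. Therefore

$$-\tfrac43\rho_i\le z_i\le0\qquad\text{for a link }i,\tag{4.2}$$

$$z_{i'}-z_i\le\tfrac43\rho_i-\tfrac23\rho_{i'}\qquad\text{for adjacent or equal modes }i,i'.\tag{4.3}$$

At each $u\in V$ choose an entry port $\tau=\tau(u)$ of largest potential. Define $\gamma(u)$ to be the largest gain of a mode of $u$ that is idle or contains $\tau$. Then $\gamma(u)\ge0$. Also, $\gamma(u)$ is at least the gain of every meeting at $u$, since in a meeting avoiding $\tau$ we can replace one port by $\tau$.

A pass not containing $\tau$ is called *bad*. Its gain may exceed $\gamma(u)$, but this does no harm to feasibility.

**Statement 4.2.** *$\gamma$ is feasible for (2.1).*

*Proof.* Suppose that $X_u([s])>\gamma(u)/2$. Then $[s]=\tau$, for otherwise the meeting $\{\tau,[s]\}$ would have gain above $\gamma(u)$. Similarly $[s]\ne*$, because of the meeting $\{*,*\}$. So $s\in L(u)$, and $X_u(s')\ge X_u(s)-\gamma(u)$.

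Let $P$ be an $s$–$t$ path with $l(P)<p$, where $s,t\in T$ are distinct. For an inner vertex $u$ of $P$, let $r_s(u)$ be the length of the part of $P$ from $s$ to $u$, without $\gamma(u)$. Define $r_t(u)$ similarly. By (4.2), the preceding paragraph and induction,

$$X_u([s])\ge p/2-r_s(u),$$

provided that $r_s(v)+\gamma(v)/2<p/2$ for all inner vertices $v$ before $u$.

Let $u$ be the first inner vertex with $r_s(u)+\gamma(u)/2\ge p/2$, or the last inner vertex if there is none. Since $l(P)<p$, the proviso holds for $u$ from both ends of $P$. Hence

$$X_u([s])+X_u([t])\ge p-r_s(u)-r_t(u)>\gamma(u).$$

But $\{[s],[t]\}$ is a meeting at $u$, a contradiction. •

Define the *excess* of a link $i$ to be $-z_i$, and that of a mode $i$ of $u$ to be $\gamma(u)-z_i$. Routes and circuits have zero boundary. So the total excess of a route $P$ is $l(P)-p$, and that of a circuit $C$ is $l(C)$.

**Statement 4.3.** (i) *Every variable $i$ other than a bad pass has excess at most $O(\rho_i)$.*

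(ii) *Every mode $i$ has $z_i\ge-\frac43\rho_i$. Every pass $i$ has excess at most $z_i+O(\rho_i)$.*

(iii) *For a bad pass $i$ with label $s$, we have $X(s)+X(s')\le\frac43\rho_i$.*

*Proof.* (i) For links use (4.2). A mode that is idle or contains $\tau$ is equal or adjacent to the mode defining $\gamma(u)$, so (4.3) applies.

Let $i=\{j,j'\}$ be a meeting avoiding $\tau$, and let $i':=\{\tau,j'\}$. Then $z_{i'}\ge z_i$, so (4.3) gives $\rho_{i'}\le2\rho_i$ and $z_{i'}-z_i\le\frac43\rho_i$. Now add the bound for $i'$.

(ii) Let $\rho_0$ be the price of the idle mode. By (4.3), $\frac23\rho_0\le z_i+\frac43\rho_i$ and $\gamma(u)\le\frac43\rho_0$. Thus $0\le\gamma(u)\le2z_i+\frac83\rho_i$, which gives both assertions.

(iii) Apply (4.3) to $i$ and $i':=\{s,\tau\}$. This gives $X(\tau)+X(s')\le\frac43\rho_i$, and $X(s)\le X(\tau)$. •

**Statement 4.4.** *Let a half-route $Q$ end at a port of potential $X^{\rm end}$. Then its excess is at most $2\max\{0,-X^{\rm end}\}+O(\rho(Q))$.*

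*Proof.* By Statement 4.3, it suffices to bound the sum of the gains of the bad passes in $Q$. Assume that there is such a pass.

By (4.2) and Statement 4.3(ii), the potential rises by at most $\frac43\rho_i$ along a link or pass $i$. So the rises along $Q$ total $O(\rho(Q))$.

Let the first bad pass go from potential $X^1$ to potential $X^2$. Then $X^{\rm end}\le X^2+O(\rho(Q))$. By Statement 4.3(iii), $X^1\le-X^{\rm end}+O(\rho(Q))$. The gain of a pass is the fall of the potential along it. So the gains of the bad passes sum to at most

$$X^1-X^{\rm end}+O(\rho(Q))\le-2X^{\rm end}+O(\rho(Q)).\quad\bullet$$

One half of a route may end at a very negative potential. This is where slides are needed.

**Statement 4.5.** *We have $l(C)\le O(\rho(C))$ for every circuit $C$, and $l(P)-p\le O(\rho(P))$ for every route $P$.*

*Proof.* The gains on $C$ sum to $-a(C)\le0$. By (4.2), the gains of its passes sum to at most $\frac43\rho(C)$. Now apply Statement 4.3(i),(ii).

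Let $P$ consist of half-routes $Q_s,Q_t$ with labels $s,t$, and a meeting at $u$. We may assume that $X_u([s])\le X_u([t])$. Applying Statement 4.3(ii) to the meeting, we get $X_u([t])\ge-O(\rho(P))$. So $Q_t$ has excess at most $O(\rho(P))$.

Repeat the following operation as long as possible. Suppose that at the current meeting vertex the label $t$ is in the list, its port is $\tau$, and the preceding vertex of $Q_s$ is inner. Then move the meeting to that preceding vertex. If the operation applies at all, the original meeting is not $\{*,*\}$, so $s\ne t$. Hence each operation corresponds to a slide arc.

Let $P'$ be the resulting family of variables, and let $v$ be its meeting vertex. Its walk is that of $P$, so its excess is also $l(P)-p$.

If $P'\ne P$, the slide arcs used and two arcs at $o$ form a cycle in $D$. Let $\rho^-$ be the total price of the variables removed, and $\rho^+$ that of the variables added. The cycle has gradient $(\rho^--\rho^+)/\mu$ and length $(\rho^-+\rho^+)/\mu$. By the hypothesis of the lemma, $\rho^+\le2\rho^-$. Thus $\rho(P')\le2\rho(P)$.

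None of the added passes is bad. By Statement 4.3(i), the extension of $Q_t$ and the final meeting $i=\{[s],[t]\}$ have excess at most $O(\rho(P))$.

It remains to consider the part of $Q_s$ ending at $v$. If this is a single link, we are done. Otherwise the process stopped because $[t]=*$ or $[t]\ne\tau$ at $v$. In both cases $\{\tau,[t]\}$ is a meeting, equal or adjacent to $i$. By (4.3),

$$X_v([t])\le X_v(\tau)\le X_v([s])+\tfrac43\rho_i.$$

Also $X_v([s])+X_v([t])\ge-\frac43\rho_i$, by Statement 4.3(ii). Hence $X_v([s])\ge-\frac43\rho_i$, and Statement 4.4 applies. •

*Proof of Lemma 4.1.* Replace $\gamma$ by $\min\{\gamma,p\}$. This preserves feasibility, Statement 4.5, and the bound $\gamma(u)\le O(\rho_i)$ for the idle mode $i$ of $u$.

Charge each link its cost $b_i$, and each mode of $u$ the amount $\gamma(u)$. By (3.1), the total charge of $x$ is $c\gamma+bx$, up to an error of $p\beta$. Now use (3.3). A route is charged $l(P)-p$, a circuit $l(C)$, and an idle mode $\gamma(u)$. Each of these charges is at most a constant times the corresponding price. The remainder is charged $O(np\beta)$. •

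## 5. The approximation algorithm

In this section we prove the following.

**Lemma 5.1.** *Let $m^{-O(1)}\le\eta\le1$. One can find, deterministically in $m^{1+o(1)}$ time:*

- *a feasible solution $\gamma$ to (2.1) with $c\gamma\le\mathrm{opt}+\eta$;*
- *a function $h\ge0$ on $EG$ such that $\sum_e|h(e)-\zeta^f(e)|\le\eta$ for some $\eta$-multiflow $f$ with $pv_f-a_f\ge\mathrm{opt}-\eta$.*

Our tool is the fully dynamic minimum ratio cycle data structure.

**Theorem 5.2** [C+2, Section 3]. *Let a digraph undergo at most $M$ insertions and deletions of arcs. Let each arc have a gradient $\bar g_e$ and a length $\bar\ell_e>0$, given as fixed-point numbers with $O(\log M)$ bits. For some $\kappa=M^{-o(1)}$, $\kappa\le1$, there is a deterministic data structure with amortized time $M^{o(1)}$ per operation that answers a query in one of two ways:*

- *it certifies that $|\bar g\Delta|\le\frac14\bar\ell|\Delta|$ for all circulations $\Delta$;*
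- *it finds, in implicit form, a nonzero circulation $\Delta$ with $\bar g\Delta\le-\kappa\,\bar\ell|\Delta|$.*

The circulation is represented by a few paths in a maintained forest and a few other arcs. As in [C+1, C+2], dynamic trees on this forest maintain a flow on the arcs. In $M^{o(1)}$ amortized time one can add a multiple of $\Delta$ with prescribed $\bar g\Delta$, or read the flow on an arc. Moreover, for a fixed $\varepsilon>0$, an arc is reported and read whenever its flow has changed by more than $\varepsilon/\bar\ell_e$ since it was last read. Reporting takes amortized time $M^{o(1)}\bar\ell|\Delta|/\varepsilon$ per added circulation.

We take the value of $\kappa$ that is valid for $M\le m^2$. The analysis gives an explicit bound $m^{1+o(1)}$ on the number of operations, and this bound is then used as $M$. Put

$$\varepsilon:=\kappa/10^4,\qquad \mu_{\min}:=\eta/m^2,\qquad \delta:=\mu_{\min}/(pm^8),\qquad\delta':=m^4\delta.$$

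**The barrier function.** Give each variable $i$ the *weight* $w_i\ge1$ equal to the number of arcs of $D$ involving it. Give $Y(u)$ the weight

$$w_u:=C_0\sum_{uv\in EG}(k_u^4+k_v^4).$$

By a *term* we mean one of the affine forms $F=x_i$ or $F=Y(u)$, together with its weight $w_F$. By (3.4), at most $w_F$ arcs involve variables of $F$. Let $W$ be the sum of all weights.

As long as $\beta\le1$, all the forms are at most some $R=m^{O(1)}$. Define

$$\Phi:=\frac{bx+\mathrm{opt}}{\mu}+\sum_Fw_F\log\frac RF,\qquad\rho_i:=\mu\sum_F\frac{w_F}{F}\,\frac{\partial F}{\partial x_i}.$$

Then $\rho x\le\mu W$, and $g_e$ in (4.1) is the derivative of $\Phi$ along $d_e$. The value opt is used only in the analysis.

**The algorithm.** Initially the lists of the inner vertices are empty. Each idle mode has value $c(u)$, all other variables are zero, and then $\delta$ is added to every variable. The parameter $\mu$ starts at the least number $2^j\mu_{\min}$ that exceeds $pc(V)+1$. Note that $pc(V)\ge\mathrm{opt}$.

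The digraph $D$ is kept in the data structure. A change $\Delta$ of its flow changes $x$ by $\sum_e\Delta_ed_e$. We read the flow on an arc before deleting it, so deletions do not affect $x$.

We maintain estimates of all $x_i$, $I_s(u)$ and $Y(u)$ with relative error at most $2\varepsilon$. The numbers $\bar g,\bar\ell$ are computed by (4.1) from stored prices with relative error at most $20\varepsilon$. The maintenance of these is described at the end of the section.

The algorithm repeatedly performs the first applicable operation among the following.

(A) *Refill.* If the estimate of some $x_i$ is below $\delta$, add $\delta$ to $x_i$.

(B) *Promotion.* If the estimate of $I_s(u)/Y(u)$ is at least $1/4$ for some $s\notin L(u)$, do the following.

1. Read the exact values of the variables at $u$. If $2y<Y(u)$, raise the meeting $\{*,*\}$ until $2y=Y(u)$. Now $H_*\ge I_s(u)$.
2. Add $s$ to $L(u)$. Redistribute the meetings at $u$ by antipodal pairing, giving the new port $s$ the total $I_s(u)$, the pool the total $H_*-I_s(u)$, and the other entry ports their old totals.
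3. Add $\delta$ to every meeting at $u$, to the new pass, and to the new links. Update $D$ and the weights.

(C) *Query.* If the data structure finds a circulation, scale it so that $\bar g\Delta=-\kappa^2/1000$, and apply it. This is a *step*. Otherwise the current *phase* ends: stop if $\mu=\mu_{\min}$, and else halve $\mu$ and update all arcs.

In a safe state the redistribution in (B) is possible, because every entry port other than the pool has total at most $y$. Parts 1 and 2 of (B) do not change $Y(u)$, since $I_s(u)$ merely moves from the first sum in (3.2) to the second.

These two parts increase the defect by $O(\delta')$. Indeed, if part 1 changes anything, it replaces the old error $E$ at the pool by $\delta'$, and it adds at most $(E+\delta')/2$ to the error in the capacity equation. Part 2 does not change the errors.

We analyse an initial part of the run in which $\delta$ has been added at most $m^3$ times. It will turn out that there are only $m^{1+o(1)}$ such additions in it. One operation makes $O(m^2)$ of them, so by induction the analysis covers the whole run.

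There are at most $m^2$ promotions. Hence Statement 3.2 gives $\beta'=O(m^6\delta)$, and so

$$np\beta'=O(\mu_{\min}).\tag{5.1}$$

Since $Y(u)\ge m^4\delta$, we also have:

(5.2) *all additions of $\delta$ together change $\log Y(u)$, and each ratio $I_s(u)/Y(u)$, by $O(1/m)$.*

For a step that changes $x$ by $\dot x$, put

$$r_F:=\frac1F\sum_i\frac{\partial F}{\partial x_i}|\dot x_i|.$$

By the definitions of $\rho$ and $\ell$,

$$\sum_Fw_Fr_F\le\ell|\Delta|.\tag{5.3}$$

**Statement 5.3.** *A step has $\ell|\Delta|\le\kappa/500$, and decreases $\Phi$ by at least $\kappa^2/2000$. A refill of $x_i$ decreases $\Phi$ by at least $w_i/2$. After each operation the state is safe, and all variables are at least $\delta/2$.*

*Proof.* We have $\bar\ell|\Delta|\le\kappa/1000$, whence $\ell|\Delta|\le\kappa/500$. By (5.3), every $r_F$ is at most $1/500$. Therefore $\Phi$ changes by at most

$$g\Delta+\sum_Fw_Fr_F^2\le\bar g\Delta+20\varepsilon\,\ell|\Delta|+(\ell|\Delta|)^2\le-\kappa^2/2000.$$

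A refill multiplies $x_i$ by at least $1.99$. It decreases no form, and it raises $bx/\mu$ by at most $m^{-8}$.

Before a step neither (A) nor (B) applies, so $x_i\ge0.99\delta$ and $I_s(u)/Y(u)\le0.26$. The step changes each variable by a factor within $1\pm1/500$. Together with (5.2), this gives the last assertion. •

For the lists at the end of the part of the run under consideration, put

$$S_j:=\sum_{v\in VG}\deg(v)\,k_v^{\,j}.$$

The lists only grow. So $W=O(S_4)$ throughout, and $S_4\ge S_0=\Theta(m)$.

**Statement 5.4.** *The steps and refills decrease $\Phi$ by $O(S_4\log m)$ in total. Consequently there are $O(\kappa^{-2}S_4\log m)$ steps, and the sum $\Lambda$ of $\ell|\Delta|$ over all steps is $O(\kappa^{-1}S_4\log m)$.*

*Proof.* Initially $\Phi=O(m\log m)$. Each logarithm in $\Phi$ lies between $0$ and $O(\log m)$. By Statement 3.1 and (5.1), $\Phi\ge-O(1)$ at all times. So it suffices to bound the increases of $\Phi$.

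At the end of a phase, the certificate and the accuracy of the stored prices give $|g\Delta|\le\frac13\ell|\Delta|$ for all circulations. By Lemma 4.1, $bx+\mathrm{opt}\le O(\mu W)$. Hence halving $\mu$ raises $\Phi$ by at most $O(W)$. There are $O(\log m)$ phases.

A promotion at $u$ inserts or deletes $O(n_u)$ arcs, so it changes the weights $w_i$ by $O(n_u)$ in total. The variables whose values it changes have total weight $O(n_u)$. Thus the terms $x_i$ contribute an increase of $O(n_u\log m)$. Over all promotions this is $O(S_4\log m)$, because $\sum_uk_un_u=O(S_4)$.

A promotion does not decrease any $Y(u)$, and the weights $w_u$ increase by $O(S_4)$ in total. Finally, the additions of $\delta$ raise $bx/\mu$ by less than $1$ in total.

The consequences follow from Statement 5.3. •

The bound just obtained grows with the lists. However, a long list requires still more work, and this limits its growth.

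**Statement 5.5.** $S_4=O(m\kappa^{-4}\log^4m)$.

*Proof.* Fix $u\in V$. Consider the period from its $(9j)$th promotion to its $(9j+9)$th, where $j\ge1$. At the beginning of this period, at most eight labels $s\notin L(u)$ have $I_s(u)/Y(u)\ge1/8$. So for one of the nine labels promoted during the period, this ratio rises from below $1/8$ to at least $1/5$.

By (5.2), all but $O(1/m)$ of this rise is caused by steps. One step changes the ratio by $O(r_{Y(u)})$. Hence the numbers $r_{Y(u)}$ sum to $\Omega(1)$ over the period. During the period, $w_u\ge\deg(u)(9j)^4$.

Summing (5.3) over all steps, and then over $j$ and $u$, we get

$$\Lambda\ge\Omega(S_5)-O(m).$$

Comparing with Statement 5.4, we see that $S_5\le KS_4$ for some $K=O(\kappa^{-1}\log m)$. By Hölder's inequality, $S_4\le S_5^{4/5}S_0^{1/5}$. Therefore $S_4\le K^4S_0$. •

*Proof of Lemma 5.1.* First we describe the maintenance of the estimates.

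The estimate of $x_i$ is computed from the arc flows as they were last read. There are $w_i$ arcs involving $i$, each with $\bar\ell_e\ge w_i/(2x_i)$. So the error is at most $2\varepsilon x_i$. The estimates of $I_s(u)$ and $Y(u)$ are the corresponding sums. We keep a heap at each vertex to test for (B). Reading an arc thus causes $O(\log m)$ further work.

For each term we store an $O(\log m)$-bit approximation to $w_F/F$, and the stored prices are computed from these. We *renew* the approximation when it differs from the current estimate of $w_F/F$ by a factor of more than $1+10\varepsilon$. This keeps the required accuracy. A renewal deletes and reinserts at most $w_F$ arcs.

Between two renewals, $\log(w_F/F)$ changes by at least $5\varepsilon$. So either $w_F$ has varied by $\varepsilon w_F$ in total, or it has stayed nearly constant while $\log F$ has varied by $\Omega(\varepsilon)$. Hence the number of arc updates caused by renewals is at most $O(1/\varepsilon)$ times the sum of two quantities:

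- the total variation of the weights, which is $O(S_4)$;
- the total variation of the numbers $\log F$, weighted by $w_F$.

Steps contribute $O(\Lambda)$ to the second quantity, by (5.3). Refills and promotions contribute $O(S_4\log m)$, by (5.2), Statement 5.3 and the proof of Statement 5.4.

The reports take $m^{o(1)}\Lambda/\varepsilon$ time. Promotions and changes of $\mu$ need $O(S_4\log m)$ arc updates, and the same bound holds for the number of additions of $\delta$. Altogether we make

$$O(\kappa^{-2}S_4\log m)=O(m\kappa^{-6}\log^5m)=m^{1+o(1)}$$

updates and queries.

At the end, read all variables and put $h:=h^x$. Compute $\gamma$ by Lemma 4.1. For the shortest path computation we can use the costs $\bar\ell_e/4\pm\bar g_e$, which have $O(\log m)$ bits.

We obtain $c\gamma+bx\le O(\mu_{\min}W)=o(\eta)$. By Statement 3.1 and (5.1), $-bx\le\mathrm{opt}+o(\eta)$. As $c\gamma\ge\mathrm{opt}$, both $c\gamma$ and $-bx$ are within $o(\eta)$ of opt.

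Take $f$ from Statement 3.1. Its objective value is at least $\mathrm{opt}-o(\eta)$, and at most $\mathrm{opt}+np\beta$. Since $a\ge1$, the inequality of that statement now gives $\sum_e(h(e)-\zeta^f(e))=o(\eta)$, where all the summands are nonnegative. •

## 6. Rounding

Let $\theta$ be a power of two with $\theta=\Theta(m^{-4})$. Apply Lemma 5.1 with $\eta:=\theta/(np)$. We round the dual solution first. The variables used for this describe a ball in a star, as in [Hi2, HI].

**Statement 6.1.** *Given a feasible $\gamma$ with $c\gamma<\mathrm{opt}+1/2$, a half-integral optimal solution to (2.1) can be found in $m^{1+o(1)}$ time.*

*Proof.* For each vertex $v$, find a terminal $\sigma(v)$ nearest to it with respect to $l$. Let $R_v$ be $p/2$ minus the distance, where $\gamma(v)$ is not counted. If no terminal is reachable, take $\sigma(v)$ arbitrary and $R_v:=-\infty$.

Consider the linear program of minimizing $\sum_{v\in V}c(v)(A_v+B_v)$ subject to

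$$\begin{aligned}
&A_s=p/2,\quad B_s=-p/2&&(s\in T),\\
&A_v+B_v\ge0,\quad A_v\ge B_v&&(v\in V),\\
&A_u+B_v\ge-a(uv)&&(uv\in EG,\ \sigma(u)=\sigma(v)),\\
&B_u+B_v\ge-a(uv)&&(uv\in EG,\ \sigma(u)\ne\sigma(v)),
\end{aligned}\tag{6.1}$$

where each edge is taken in both orders.

Every solution to (6.1) gives a feasible solution $A+B$ to (2.1). To see this, fix $s\in T$. Put $Z_v:=A_v$ if $\sigma(v)=s$, and $Z_v:=B_v$ otherwise. Then

$$Z_v\ge Z_u-(A_u+B_u)-a(uv)\qquad\text{for every edge }uv.$$

If $\sigma(u)=s$, this is a constraint of (6.1). Otherwise it follows from $A_u+B_v\ge-a(uv)$, which holds on all edges. Along a $T$-path from $s$, $Z$ falls from $p/2$ to $-p/2$. So the length of the path is at least $p$.

Next, put $A_v:=\max\{R_v,\gamma(v)/2\}$ and $B_v:=\gamma(v)-A_v$. We claim that this is a solution to (6.1). Only the edge constraints need checking. Note that $A\ge0$, and that

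$$R_u\ge R_v-\gamma(v)-a(uv)\qquad\text{for every edge }uv.\tag{6.2}$$

Each $B_v$ equals $\gamma(v)/2$ or $\gamma(v)-R_v$. So (6.2) gives $A_u+B_v\ge-a(uv)$ on every edge. This also settles the last constraint when $B_u=A_u$ or $B_v=A_v$. In the remaining case, $B_u=\gamma(u)-R_u$ and $B_v=\gamma(v)-R_v$. The constraint then says that a walk from $\sigma(u)$ through $uv$ to $\sigma(v)$ has length at least $p$, which is true.

Thus the optimum of (6.1) lies in $[\mathrm{opt},\mathrm{opt}+1/2)$. Each constraint has at most two variables, coefficients $\pm1$, and an integer right-hand side. The doubling of variables in [HMNT] turns such a program into the dual of a minimum cost flow problem, and gives a half-integral optimal solution. Its value is a half-integer, and hence equals opt. •

From now on $\gamma\le p$ is this half-integral optimum, and $\Gamma$ is its graph from Section 2.

Apply (2.2) to the $\eta$-multiflow $f$ of Lemma 5.1. A $T$-path that is not a geodesic has length at least $p+1/2$. So such paths have total weight $O(np\eta)=O(\theta)$. Likewise, $c(v)-\zeta^f(v)\le O(\theta)$ whenever $\gamma(v)>0$.

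Restrict $h$ to $\Gamma$, and round its values down to multiples of $\theta$. Then $h$ satisfies (2.3), and also $h(v,j)\le c(v)$, with error at most $\omega:=Cm\theta$, for a sufficiently large constant $C$.

**Statement 6.2.** *From such an $h$, a function satisfying the hypotheses of Statement 2.1 can be found in $O(m\log m)$ time.*

*Proof.* We adapt the cancellation of cycles by dynamic trees [ST]. The unknowns are the edge values $h(e)$ and the class sums $h(v,j)$.

We keep a system of equations. It contains the definitions of the class sums, and one equation for each *tied* vertex. A vertex with $\gamma(v)>0$ is tied from the start, by $h(v)=2c(v)$. Any other inner vertex becomes tied as soon as one of its inequalities in (2.3) has slack at most $\omega$. One such inequality is then added to the system as an equation.

An unknown becomes *fixed* as soon as it is within $\omega$ of an integer. We change only the unfixed unknowns, and only by solutions of the homogeneous system. So every equation keeps an error of at most $\omega$. No unknown will cross an integer.

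Two observations are needed.

(a) At a tied vertex, (2.3) follows from its equation and the bounds $0\le h(v,j)\le c(v)$. This is immediate both for $h(v)=2c(v)$ and for $h(v)=2h(v,j)$.

(b) Each unknown occurs in at most two equations, with coefficients $\pm1$. So the columns are the edges and half-edges of a signed graph whose nodes are the equations. The class sums of an untied vertex are half-edges.

A set of such columns is independent exactly when each of its components is a tree with at most one extra column, this column being a half-edge or closing a cycle with nonsingular matrix. A minimal dependent set is a cycle with singular matrix, or else two objects, each a half-edge or a nonsingular cycle, joined by a possibly trivial path. It carries a solution of the homogeneous system with entries $\pm1,\pm2$.

Maintain an independent set $J$ of unfixed columns, and keep the other unfixed columns in a queue. Take a column from the queue. If $J$ remains independent with it, add it to $J$.

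Otherwise take the solution $d$ on the resulting minimal dependent set. Add to $h$ the least positive multiple of $\theta d$ that fixes an unknown or ties a vertex. Adding $\theta d$ changes each unknown and each slack at an untied vertex by $O(\theta)\le\omega$. So no unknown crosses an integer, and no such slack becomes negative.

Then delete the fixed columns. Return to the queue those of the following that are unfixed: the column taken, the extra columns of the components that were cut, and the class sums of the newly tied vertices. An unknown is fixed only once, and a vertex is tied only once. Hence there are $O(m)$ queue operations in all.

The support of $d$ consists of $O(1)$ tree paths and $O(1)$ other columns. On each of these paths $|d|$ is constant, and consecutive signs are determined by the coefficients at the common node. For each path stored in the dynamic trees, keep the relative sign of its end columns and the admissible change in each direction. These data combine under concatenation.

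Moreover, $d$ involves at most two half-edges, so it affects at most two untied vertices. Their slacks are checked using heaps of the class sums. Thus each operation takes $O(\log m)$ amortized time.

When the queue is empty, round the fixed unknowns to the nearest integers. The total error in the equations is then $O(m\omega)$.

While some equation has exactly one unfixed unknown, give that unknown the integer value which satisfies the equation, and fix it. This does not increase the total error. An equation with no unfixed unknown has an integer error less than $1$, so it holds exactly.

What remains is a family of disjoint nonsingular cycles. The inverse of the matrix of such a cycle has entries $\pm1/2$. So its exact solution is half-integral, and its values are either all integral or all non-integral.

In this final stage each unknown has moved by $O(m\omega)$. The inequalities at the untied vertices, the bounds in (a), and $h\ge0$ therefore hold with error $O(m^2\omega)<1/2$. As all the quantities are half-integers, they hold exactly. Thus $h$ is regular.

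Finally, the class sums at an untied vertex are half-edges, so they are integers. At a tied vertex, either none or two of the class sums are non-integral. In both cases $h(v)$ is an integer. •

Lemma 5.1 and Statements 6.1, 6.2 and 2.1 prove Theorem 2, and hence Theorem 1.
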